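# Extensive-Form Correlated Equilibria from $\varepsilon^{-2/3}$ Utility Queries in Games with Independent Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fastest known learning dynamics for extensive-form correlated and coarse correlated equilibria (EFCE and EFCCE) converge at rate $\widetilde O(1/T)$. We show that $T$ rounds of utility feedback can deliver more. We consider $n$-player general-sum games with perfect recall in which the players start with independent private types; a single type is allowed.

Our randomized algorithm finds an $\varepsilon$-EFCE with $\widetilde O(\mathrm{poly}(m)\,(n/\varepsilon)^{2/3})$ utility queries, where $m$ is the number of sequences of one type. For EFCCE, if each player moves a bounded number of times, the factor $\mathrm{poly}(m)$ improves to $S^2$, where $S$ is the number of information sets that one pure strategy of one type can reach. The number of types enters both bounds only through logarithms, and so does the number of actions in the second. The corresponding rate is $T^{-3/2}$.

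We prove that the exponent $2/3$ is optimal for randomized algorithms, already in zero-sum games with one binary move per player. We also prove that $\Omega(1/\varepsilon)$ queries can be necessary when private information is correlated and there are many actions. Between queries our players exchange strategies and perform polynomial-time computation. The improvement is in the number of queries, not in running time.

## 1 Introduction

Large imperfect-information games are usually solved by self-play. In each round every player chooses a strategy and observes its *utility vector*, the gradient of its expected payoff. In general-sum games such methods lead to correlated solution concepts. Two of these respect the sequential structure of the game. In an *extensive-form correlated equilibrium* (EFCE) [vSF08], a player may abandon a mediator after hearing the recommendation for its current move. In an *extensive-form coarse correlated equilibrium* (EFCCE) [FBS20], it must decide just before hearing it.

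The first polynomial guarantee for learning EFCE had rate $T^{-1/2}$ [FCMG22]. Anagnostides, Farina, Kroer, Celli and Sandholm [AFKCS22] improved it to $T^{-3/4}$ by proving that the fixed points of trigger deviations are stable. They also argued that EFCCE is an easier target, since its fixed points have a closed form. The rate was later improved to $\log T/T$ [AFS23].

The rate $1/T$ is commonly called optimal, because average regret cannot decay faster [DDK15]. That argument, however, concerns only the uniform average of the strategies played. It does not limit what can be computed from the same feedback. Ellipsoid methods need only $\log(1/\varepsilon)$ rounds times a polynomial in the size of the game [HvS08, FP24], so the question is of interest when the game is large compared with $1/\varepsilon$. For zero-sum matrix games in this regime, the answer was recently found to be $\widetilde\Theta(\varepsilon^{-2/3})$ [KOS26, KS24]. That algorithm relies on the monotonicity of zero-sum games and controls only unconditional deviations. This leaves the following question.

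> *How many rounds of utility feedback do EFCE and EFCCE require in large general-sum games?*

### 1.1 Contributions

A *query* evaluates all utility vectors at one strategy profile, as one round of self-play does. We let the game begin with a draw of independent private types. Payoffs may depend on all the types in an arbitrary way. Every extensive-form game has this form, with one type per player. We use four size parameters, each maximized over players and types.

| Symbol | Meaning |
|---|---|
| $d$ | number of sequences of a player, over all its types (at least $2$) |
| $m$ | number of sequences of one type |
| $S$ | number of information sets reachable under one pure strategy of one type |
| $D$ | number of moves of one player along one play |

For $\varepsilon,\delta\in(0,1/2]$, put $\Lambda=\log(nd/(\varepsilon\delta))$. We measure the error of an equilibrium by the *sum* of the gains of all triggers (Definition 2.1). This is more demanding than the maximum used in [AFKCS22].

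**Theorem 1.1 (EFCE).** *In any $n$-player game with perfect recall and independent types, a randomized algorithm outputs an $\varepsilon$-EFCE with probability at least $1-\delta$, using*
$$(m\Lambda)^{O(1)}\,(n/\varepsilon)^{2/3}$$
*queries. Its running time is polynomial in $n$, $d$, $1/\varepsilon$ and $\log(1/\delta)$.*

For EFCCE, the decision problem of a single type may itself be very large.

**Theorem 1.2 (EFCCE).** *In the same setting, a randomized algorithm outputs an $\varepsilon$-EFCCE with probability at least $1-\delta$, using*
$$S^2\,(D\Lambda)^{O(D)}\,(n/\varepsilon)^{2/3}$$
*queries. For fixed $D$, its running time is polynomial in $n$, $d$, $1/\varepsilon$ and $\log(1/\delta)$.*

For example, take a fixed number of consecutive sealed-bid auctions with independent signals and interdependent values, in which bidders learn only whether they won. Then $S\le2^D$. Theorem 1.2 gives $\widetilde O((n/\varepsilon)^{2/3})$ queries, with only polylogarithmic dependence on the numbers of signals and bids. A theorem about normal-form games would not give this. The logarithm of the number of pure strategies grows linearly with the number of types, and normal-form coarse correlation does not constrain deviations that start in mid-play.

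Both theorems have the best possible exponent of $\varepsilon$, and some restriction on information is needed in Theorem 1.2.

**Theorem 1.3 (Lower bounds).** *Let $T$ be sufficiently large. Each statement below concerns randomized algorithms that make $T$ queries and succeed with probability at least $2/3$ on every game of the class. Each holds for both $\varepsilon$-EFCE and $\varepsilon$-EFCCE.*

1. *On two-player zero-sum games with $T^{O(1)}$ independent uniform types and one binary move per player, $\varepsilon=\Omega\big(T^{-3/2}/\sqrt{\log T}\big)$.*
2. *On two-player games with $O(T)$ correlated signals, one move per player and $T^{O(1)}$ actions, $\varepsilon=\Omega(1/T)$.*

In part 2 we have $S=O(T)$. Hence the factor $S^2$ in Theorem 1.2 cannot be replaced by $S^c$ for any $c<1/3$.

The main tool behind the upper bounds is a regret minimizer whose output moves little *on every time scale*. As a result, all its iterates are dominated by a single distribution, up to a polylogarithmic factor. We use this property twice. It lets a player learn to forecast its utility vector with small total error, so that most steps of self-play need no query. It also lets us add up the regrets of all coarse triggers without paying for their number.

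### 1.2 Further Related Work

*Fast self-play.* Regret independent of the horizon is now known in normal-form games, both for external regret [LFO26, SP26, HL26] and for swap regret [Mai26]. Pollatos and Marchesi [PM26] accelerate the learning of linear deviations. All these results concern rates up to $1/T$. Their players observe only their own utility vectors, whereas ours also see each other's strategies and share a coin. We know of no earlier bound for EFCE or EFCCE that has an exponent below $1$ and avoids a polynomial dependence on $d$.

*Matrix games.* The closest work is that of Karmarkar, O'Carroll and Sidford [KOS25, KOS26]. We adapt three of their ideas: learning a model of the payoffs with a weighted least-squares potential, tying the step length to the distance moved, and regularizing toward several past iterates. Matching lower bounds for matrix games are due to Kornowski and Shamir [KS24] for deterministic algorithms and to Wu and Fang [WF26] for randomized ones. Those games have many actions, so they do not show that Theorem 1.1 is tight. Like [WF26], our first lower bound uses the unobserved block of a Gaussian matrix, a method that goes back to [BHSW20].

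*Other ingredients.* Our learning rate is chosen as in cautious optimism [SPF25]. Random queries with importance weights come from label-efficient prediction [CLS05], and the optimistic bias follows [ACFS02]. Domination of all iterates by one distribution was proved in [ZZCDL24] for Hedge facing a best-responding opponent. Our EFCCE construction uses time selection [BM07] in the manner of [MDLWBG21].

## 2 Preliminaries

**Conventions.** The notation $O(\cdot)$ hides absolute constants. Superscripts on iterates denote time, and $[v]^+=\max(v,0)$. Squares of vectors are taken entrywise. Running times count real arithmetic, elementary functions, sampling and one-dimensional concave maximization as basic operations.

### 2.1 Extensive-Form Games

Chance first draws a type $\tau\sim\omega_i$ for each player $i$, independently, and tells it to that player. The rest of the game is an arbitrary finite game with perfect recall and payoffs in $[-1,1]$. The algorithm knows the priors, which have full support, and each player's own decision problem. It knows neither the payoffs nor the later chance probabilities.

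Each information set $j$ belongs to one type. It has an action set $\mathcal A_j$ and a parent sequence $\sigma_j$, possibly the empty sequence $\varnothing$. Its actions define the sequences $ja$. We write $\sigma\preceq\sigma'$ if $\sigma$ is a prefix of $\sigma'$. We identify a reduced pure strategy $\pi$ with its set of nonempty sequences, and with the indicator vector of that set. The pure strategies of the subtree at $j$ form the set $\Pi_j$.

A behavior strategy $(b_j)$ has sequence form $x[\varnothing]=1$ and $x[ja]=x[\sigma_j]\,b_j(a)$. Its *continuation vectors* are defined recursively by
$$x\langle ja\rangle=\mathbf e_{ja}+\sum_{j':\,\sigma_{j'}=ja}x\langle j'\rangle,\qquad x\langle j\rangle=\sum_a b_j(a)\,x\langle ja\rangle .$$
They have $\ell_1$ norm at most $S$. Telescoping gives the identity behind counterfactual regret minimization [ZJBP07]:
$$\pi-x\langle j\rangle=\sum_{j'a\in\pi}\big(x\langle j'a\rangle-x\langle j'\rangle\big)\qquad(\pi\in\Pi_j).\tag{1}$$

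Let $P_i$ be the joint law of player $i$'s type and of a pure strategy drawn from that type's behavior strategy. Put $P=\bigotimes_iP_i$ and $P_{-i}=\bigotimes_{k\ne i}P_k$.

A query returns, for every player $i$ and every sequence $\sigma$ of $i$, the coefficient of $x[\sigma]$ in $i$'s expected payoff. We divide this coefficient by the probability of the type of $\sigma$ and call the result $\ell[\sigma]$. Since types are independent,
$$\ell[\sigma]=\sum_\xi P_{-i}(\xi)\,u_\sigma(\xi)\qquad\text{for a fixed function } u_\sigma \text{ with } |u_\sigma|\le1.\tag{2}$$
Here $u_\sigma(\xi)$ is the payoff from leaves whose last sequence of $i$ is $\sigma$, averaged over the later chance moves. The upper bounds use independence only through (2). They therefore extend to any prior with density at most $B$ relative to the product of its marginals, with $\varepsilon/B$ in place of $\varepsilon$.

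### 2.2 Hellinger Distance and Energy

Write $H(p,p')=\|\sqrt p-\sqrt{p'}\|_2\le\sqrt2$. The square $H^2$ is jointly convex, is subadditive over products, and does not increase under stochastic maps. We also have $H^2\le\mathrm{KL}$ and $\|p-p'\|_1\le2H$.

The curve $p_s\propto p\,e^{sv}$ has Hellinger speed $\frac12\sqrt{\mathrm{Var}_{p_s}(v)}$. In particular,
$$p'\propto p\,e^{v}\quad\Longrightarrow\quad H(p,p')\le\tfrac12\|v\|_\infty.\tag{3}$$

Our algorithm runs for $N$ *steps*, where $N\ge2$ is a power of two. Only a few steps make a query. Let $\mathcal H=\{1,2,4,\dots,N\}$ and $L=|\mathcal H|$. For a sequence $f$ in a metric space, with $f^s=f^0$ for $s\le0$, define its *energy* by
$$\mathcal E_t(f)=\sum_{h\in\mathcal H}\frac1h\sum_{s=1}^t\mathrm{dist}(f^s,f^{s-h})^2 .$$
For distributions, the metric is $H$. The term $h=1$ is the second-order path length familiar from optimistic learning.

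### 2.3 Extensive-Form Correlated and Coarse Correlated Equilibrium

A *trigger deviation* switches to a continuation $q\in\operatorname{co}\Pi_j$ when the sequence $\sigma=ja$ is recommended. A *coarse trigger deviation* switches upon reaching $j$. On the sequence-form strategies of the relevant type, they act as the linear maps
$$\phi_{\sigma\to q}(x)=x+x[\sigma]\,(q-x\langle\sigma\rangle),\qquad\phi_{j\to q}(x)=x+x[\sigma_j]\,(q-x\langle j\rangle).$$
Given a distribution $\mu$ over pure profiles, $\mathrm{gain}_\mu(\phi)$ is the increase in the deviator's expected payoff when it applies $\phi$.

**Definition 2.1.** The distribution $\mu$ is an *$\varepsilon$-EFCE* if, for each player,
$$\sum_{\sigma=ja}\Big[\max_{\pi\in\Pi_j}\mathrm{gain}_\mu(\phi_{\sigma\to\pi})\Big]^+\le\varepsilon .$$
It is an *$\varepsilon$-EFCCE* if, for each player, $\sum_j[\max_{\pi\in\Pi_j}\mathrm{gain}_\mu(\phi_{j\to\pi})]^+\le\varepsilon$. We call the largest of these sums over players the *gap* of $\mu$.

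Taking sums is essential here: when every type is rare, every single trigger has a small gain. Either condition implies that no player gains more than $\varepsilon$ by committing to a fixed strategy, since such a deviation is a sum of triggers at root information sets.

Our output is a uniform mixture of product profiles $x^1,\dots,x^N$. For such a mixture, a deviation of type $\tau$ of player $i$ has gain $\frac{\omega_i(\tau)}N\sum_t\langle\phi(x^t)-x^t,\ell^t\rangle$.

## 3 Saving Queries with Stable Regret Minimizers

This section gives a general template, which Sections 4 and 5 apply. All omitted proofs are in Appendix A.

### 3.1 A Learner with Long Memory

Consider $A\le d$ actions, and let $V=(4+\log d)^2$. For $\theta\in\mathbb R^A$ and a *scale* $Y\in[1/d,1]$, define
$$\Psi(\theta,Y)=\max_{0<\rho\le1/Y}f_\theta(\rho),\qquad f_\theta(\rho)=2V\log\rho+\log\Big(\frac1A\sum_ae^{\rho\theta[a]}\Big).$$
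Let $\mathrm{out}(\theta,Y)=(\rho,p)$, where $\rho$ is the unique maximizer and $p\propto e^{\rho\theta}$. We compare outputs in the metric
$$\Delta\big((\rho,p),(\rho',p')\big)^2=H(p,p')^2+2\min\{1,|\log(\rho/\rho')|\}^2 .$$

Let $\kappa_h\propto1/h$ be a probability distribution on $\mathcal H$. A *learner* starts with $\theta^s=0$ for $s\le0$ and with output $o^0=\mathrm{out}(0,Y^0)$. At step $t\ge1$ it receives a scale $Y^t\ge Y^{t-1}$ and computes
$$\vartheta^t=\sum_{h\in\mathcal H}\kappa_h\theta^{t-h},\qquad o^t=(\rho^t,p^t)=\mathrm{out}(\vartheta^t,Y^t).$$
It then receives a vector $g^t$ with $\|g^t\|_\infty\le Y^t/2$ and sets $\theta^t=\vartheta^t+g^t$.

Averaging over the past lowers the convex potential $\Psi$ whenever past states disagree. This decrease pays for the energy.

**Proposition 3.1.** *Let $R=L\,(2V\log(Nd)+1+\log d)$. For every such input and every $t\le N$,*
$$\frac1{Y^t}\Big[\max_a\sum_{s=1}^tg^s[a]\Big]^++\frac{\mathcal E_t(o)}8\le R+\sum_{s=1}^t\rho^s\langle p^s,g^s\rangle+54\sum_{s=1}^t\big\langle p^s,(g^s/Y^s)^2\big\rangle .$$

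A chaining argument of Rademacher–Menshov type turns energy into two more useful quantities.

**Lemma 3.2.** *Let $p^0,\dots,p^t$ be distributions, with $t\le N$.*

1. *If the integer intervals $[s_b,t_b]\subseteq[0,t]$ have disjoint interiors, then $\sum_bH(p^{s_b},p^{t_b})^2\le2L^3\mathcal E_t(p)$.*
2. *$\sum_\xi\max_{s\le t}p^s(\xi)\le2+4L^3\mathcal E_t(p)$.*

### 3.2 Stable Schemes

An *agent* belongs to one type of one player. It has at most $d$ choices and at most $K$ learners, each acting on a subset of the choices. At each step, learner $k$ is given a *selector* $y_k^t\in(0,1]$ and uses the scale $Y_k^t=\max\{1/d,y_k^0,\dots,y_k^t\}$. The agent plays
$$b=\frac{\sum_ky_k\rho_kp_k}{\sum_ky_k\rho_k}.\tag{4}$$

Each choice $a$ has a vector $\psi_a$, indexed by the sequences of the type, and is worth $\langle\psi_a,\ell\rangle$. Put $z_a=\psi_a-\sum_{a'}b(a')\psi_{a'}$. Then (4) gives
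$$\sum_ky_k\rho_k\sum_ap_k(a)\,z_a=0.\tag{5}$$
The agent's *exposure* to the sequence $\sigma$ is $c[\sigma]=\sum_k\sum_ap_k(a)\,|z_a[\sigma]|$.

A *scheme* is an ordered collection of agents, with at most $d^4$ learners per player. The selectors of an agent are computed from the current play of earlier agents. The profile $x^t$ and the vectors $\psi_a^t$ are computed from the current play of all agents. These computations take polynomial time, and $\|z_a^t\|_1\le\Gamma$ always holds, for some $\Gamma\ge1$. Define
$$\mathrm{Reg}=\max_{\text{agents}}\ \max_{k,a}\ \frac1{Y_k^N}\Big[\sum_{t=1}^Ny_k^t\langle z_a^t,\ell^t\rangle\Big]^+,\qquad E=8K(R+6000),$$
where $a$ ranges over the actions of learner $k$, and $\ell^t$ is the true utility vector at $x^t$.

**Definition 3.3.** Let $C\ge\Gamma$. A scheme is *$C$-stable* if the following statements hold whenever every agent satisfies $\sum_k\mathcal E_t(o_k)\le E$.

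- (a) Every agent has $\sum_\sigma\max_{s\le t}c^s[\sigma]\le C$.
- (b) Every player has $\mathcal E_t(P_i)\le C$.
- (c) If $t=N$, the uniform mixture of $x^1,\dots,x^N$ has gap at most $C\cdot\mathrm{Reg}/N$.

### 3.3 The Algorithm

For each sequence $\sigma$ of its type, each agent keeps a model $\hat u_\sigma$ of the function $u_\sigma$ in (2). The models start at zero. The parameters are
$$\eta=\frac1{30\,C\sqrt{\Gamma nL^3}},\qquad W=\frac{C(E+14\Lambda)}\varepsilon,\qquad\gamma=\frac WN .$$

**Algorithm 1.** Query the initial profile $x^0$. Then, for $t=1,\dots,N$:

1. Compute the profile $x^t$. Let $t^-$ be the last queried step, and set $r^t=H(P^t,P^{t^-})+1/N$.
2. Each agent of player $i$ sets $\nu^t=(P^t_{-i}-P_{-i}^{t^-})/r^t$. For each $\sigma$, it computes a forecast $\chi^t[\sigma]$ within $1/N$ of $\langle\hat u_\sigma,\nu^t\rangle$. Its forecast error is $e^t=(\ell^t-\ell^{t^-})/r^t-\chi^t$.
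3. With probability $\gamma r^t/\eta$, query $x^t$ and set $I^t=1$. Otherwise set $I^t=0$.
4. Each agent sets $Z_a^t=I^t\eta\,\langle z_a^t,e^t\rangle$ and gives learner $k$ the vector
$$g_k^t[a]=y_k^t\Big(\gamma\,\langle z_a^t,\ \ell^{t^-}+r^t\chi^t\rangle+Z_a^t+(Z_a^t)^2\Big).$$
5. If $I^t=1$, each agent updates every model with $c^t[\sigma]>0$:
$$\hat u_\sigma(\xi)\leftarrow\mathrm{clip}_{[-1,1]}\Big(\hat u_\sigma(\xi)+\frac{c^t[\sigma]\,e^t[\sigma]\,\nu^t(\xi)}{4\,Q_\sigma(\xi)}\Big),\qquad Q_\sigma(\xi)=\max_sc^s[\sigma]\cdot\max_sP_{-i}^s(\xi).$$
The maxima run over all queried steps so far, including $t$.

Output the uniform mixture of $x^1,\dots,x^N$.

**Theorem 3.4.** *Suppose that the scheme is $C$-stable and that $N\ge\max\{(W\Gamma)^2,\,2W/\eta\}$. With probability at least $1-\delta$, Algorithm 1 makes*
$$O\big(C^2L^2(E+\Lambda)\,(n/\varepsilon)^{2/3}\big)$$
*queries and its output has gap at most $\varepsilon$. It can be implemented in time polynomial in $n$, $d$, $N$ and $\log(1/\delta)$.*

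The exponent arises as follows. By Lemma 3.2, the squared distances between $T$ consecutive queries have a bounded sum, so a typical distance is about $T^{-1/2}$. The query rule then gives $T\approx(W/\eta)\,T^{-1/2}$. We may stop the algorithm when it reaches its budget, so the query bound can be taken to hold always.

## 4 Faster Convergence to EFCE

We use the regret circuit of [FCMG22, AFKCS22] separately for each type, with agents in place of its simplex regret minimizers.

### 4.1 Constructing the Scheme

Every agent has one single-action learner per choice, and all selectors equal $1$. Thus it plays $b(a)\propto\rho_a$. Each type has two kinds of agents.

- For each trigger $\sigma=ja$ and each information set $j'$ in the subtree at $j$, there is an agent $(\sigma,j')$ with choices $\mathcal A_{j'}$. Together these agents define a continuation $q_\sigma\in\operatorname{co}\Pi_j$.
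- A *mixer* plays a distribution $\lambda$ over the triggers.

The type plays the fixed point $x$ of $\sum_\sigma\lambda[\sigma]\,\phi_{\sigma\to q_\sigma}$, computed by the polynomial-time procedure of [FCMG22]. The agent $(\sigma,j')$ has vectors $\psi_{a'}=x[\sigma]\,q_\sigma\langle j'a'\rangle$. The mixer has vectors $\psi_\sigma=\phi_{\sigma\to q_\sigma}(x)$. We may take $K=m$ and $\Gamma=2m$.

### 4.2 Stability of the Scheme

We need the following result. Its original form has the product of the depth and the largest number of actions in place of $m^2$.

**Theorem 4.1 ([AFKCS22, Section 4.2]).** *There is an absolute constant $c_0>0$ with the following property. Suppose that $(\lambda,(q_\sigma))$ and $(\lambda',(q'_\sigma))$ have positive entries, and that corresponding entries agree within a factor $e^{\kappa}$, where $\kappa\le c_0/m^2$. Then the entries of their fixed points agree within a factor $e^{O(m^2\kappa)}$.*

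Independence of the types makes the energy of a player the *average* of the energies of its types. For this reason the number of types does not appear polynomially in the next bound.

**Proposition 4.2.** *This scheme is $C$-stable for the EFCE gap, with $C=O(m^{10}E)$.*

### 4.3 Completing the Proof

*Proof of Theorem 1.1.* We have $E,C\le(mL\Lambda)^{O(1)}$. The condition on $N$ in Theorem 3.4 therefore has the form $N\ge(nmL\Lambda/\varepsilon)^{O(1)}$. Since $L=1+\log_2N$, it is met by a power of two $N=(nm\Lambda/\varepsilon)^{O(1)}$. For this choice $L=O(\Lambda)$, and Theorem 3.4 gives the claim. ∎

## 5 Faster Convergence to EFCCE

Anagnostides et al. [AFKCS22] showed that EFCCE can be learned without stationary distributions. Avoiding them has a further benefit here. A stationary distribution is sensitive to very unlikely transitions, whereas the mixture (4) is stable in Hellinger distance for any number of actions.

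### 5.1 Constructing the Scheme

There is one agent for each information set $j$, and its play is the behavior strategy $b_j$. It has one learner on all of $\mathcal A_j$ for each sequence $\sigma\preceq\sigma_j$, including $\varnothing$. That learner's selector is $x[\sigma]$. The agents are evaluated from the root down, and $\psi_a=x\langle ja\rangle$. We may take $K=D$ and $\Gamma=2S$.

### 5.2 Stability of the Scheme

The regret of the coarse trigger at $j$ scales with $\max_tx^t[\sigma_j]$. For arbitrary iterates, the sum of these maxima could be as large as the number of information sets. For our learners, Lemma 3.2 gives a single strategy $\bar x$ with
$$x^t\le(2D+4L^3E)^D\,\bar x\qquad\text{for all }t.$$
This inequality controls all three conditions of Definition 3.3.

**Proposition 5.1.** *This scheme is $C$-stable for the EFCCE gap, with $C=S\,(DLE)^{O(D)}$.*

*Proof of Theorem 1.2.* Here $E\le(DL\Lambda)^{O(1)}$. The condition on $N$ has the form $N\ge(nS/\varepsilon)^{O(1)}(DL\Lambda)^{O(D)}$. It is met by a power of two $N=(nS/\varepsilon)^{O(1)}(D\Lambda)^{O(D)}$, for which $L\le(D\Lambda)^{O(1)}$. Theorem 3.4 gives the claim. ∎

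## 6 Lower Bounds

The first part of Theorem 1.3 encodes a random linear system in a zero-sum game, so that an approximate equilibrium yields an approximate solution. It rests on the following lemma.

**Lemma 6.1.** *Let $k=4T+4$, and let $\mathbf G$ be a $k\times k$ matrix of independent standard Gaussians. Suppose that a randomized algorithm makes $T$ adaptive queries $(v,v')\mapsto(\mathbf Gv,\mathbf G^\top v')$ and outputs a vector $y$. Then, for every $\alpha>0$,*
$$\Pr\big[\|\mathbf Gy-\mathbf e_1\|_2\le\alpha\big]\le3\alpha\sqrt k .$$

The second part uses a chain of overlapping signals, as in the electronic mail game [Rub89]. The correct action at each signal can be found only after the correct action at the previous signal is known.

## 7 Conclusions

For games with independent types, the optimal exponent of $1/\varepsilon$ in the query complexity is $2/3$ in two regimes. For EFCE, this holds when each type has a decision problem of bounded size. For EFCCE, it suffices that the numbers of moves and observations are bounded.

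Several questions remain. The power of $S$ in Theorem 1.2 lies between $1/3$ and $2$. We have not shown that its exponential dependence on $D$ is necessary, and we have not optimized the polynomial in Theorem 1.1. Finally, our players simulate many steps jointly between queries. We do not know whether simple dynamics that see only their own utility vectors can reach the same rate.

## References

- [ACFS02] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- [AFKCS22] I. Anagnostides, G. Farina, C. Kroer, A. Celli, T. Sandholm. Faster no-regret learning dynamics for extensive-form correlated and coarse correlated equilibria. arXiv:2202.05446.
- [AFS23] I. Anagnostides, G. Farina, T. Sandholm. Near-optimal Φ-regret learning in extensive-form games. ICML 2023.
- [BHSW20] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT 2020.
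- [BM07] A. Blum, Y. Mansour. From external to internal regret. *JMLR*, 2007.
- [CLS05] N. Cesa-Bianchi, G. Lugosi, G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Trans. Inf. Theory*, 2005.
- [DDK15] C. Daskalakis, A. Deckelbaum, A. Kim. Near-optimal no-regret algorithms for zero-sum games. *Games Econ. Behav.*, 2015.
- [Ede88] A. Edelman. Eigenvalues and condition numbers of random matrices. *SIAM J. Matrix Anal. Appl.*, 1988.
- [FBS20] G. Farina, T. Bianchi, T. Sandholm. Coarse correlation in extensive-form games. AAAI 2020.
- [FCMG22] G. Farina, A. Celli, A. Marchesi, N. Gatti. Simple uncoupled no-regret learning dynamics for extensive-form correlated equilibrium. *J. ACM*, 2022.
- [FP24] G. Farina, C. Pipis. Polynomial-time computation of exact Φ-equilibria in polyhedral games. NeurIPS 2024.
- [HL26] J. Ha, H. Luo. Cautiously adaptive optimistic Hedge in general-sum games: constant regret and (doubly) exponential improvement. arXiv:2611.41020.
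- [HvS08] W. Huang, B. von Stengel. Computing an extensive-form correlated equilibrium in polynomial time. WINE 2008.
- [KOS25] I. Karmarkar, L. O'Carroll, A. Sidford. Solving zero-sum games with fewer matrix-vector products. arXiv:2509.04426.
- [KOS26] I. Karmarkar, L. O'Carroll, A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347.
- [KS24] G. Kornowski, O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990, revised version.
- [LFO26] M. Liu, G. Farina, A. Ozdaglar. Constant individual regret in general games. arXiv:2608.31166.
- [Mai26] T. Mai. Constant swap regret in general-sum games via two-scale higher-order optimism. arXiv:2609.16751.
- [MDLWBG21] D. Morrill, R. D'Orazio, M. Lanctot, J. Wright, M. Bowling, A. Greenwald. Efficient deviation types and learning for hindsight rationality in extensive-form games. ICML 2021.
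- [PM26] V. Pollatos, A. Marchesi. Breaking the square-root barrier for linear swap regret in polyhedral games. arXiv:2611.33081.
- [Rub89] A. Rubinstein. The electronic mail game. *Amer. Econ. Rev.*, 1989.
- [SP26] A. Soleymani, G. Piliouras. Multiplicative optimism for constant regret in games. arXiv:2609.21976.
- [SPF25] A. Soleymani, G. Piliouras, G. Farina. Faster rates for no-regret learning in general games via cautious optimism. STOC 2025.
- [vSF08] B. von Stengel, F. Forges. Extensive-form correlated equilibrium: definition and computational complexity. *Math. Oper. Res.*, 2008.
- [WF26] W. Wu, C. Fang. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095.
- [ZJBP07] M. Zinkevich, M. Johanson, M. Bowling, C. Piccione. Regret minimization in games with incomplete information. NIPS 2007.
- [ZZCDL24] Z. Zhang, W. Zhan, Y. Chen, S. Du, J. Lee. Optimal multi-distribution learning. COLT 2024.

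## A Omitted Proofs

### A.1 Proofs from Section 3.1

**Lemma A.1.** *Let $(\rho,p)=\mathrm{out}(\theta,Y)$ and $(\rho',p')=\mathrm{out}(\theta',Y')$. Let $\Delta$ be the distance between them, and put*
$$B=\Psi(\theta',Y')-\Psi(\theta,Y)-\rho\langle p,\theta'-\theta\rangle .$$

1. *If $Y'\le Y$, then $B\ge\Delta^2/2$.*
2. *If $Y'=Y$ and $v=(\theta'-\theta)/Y$ satisfies $\|v\|_\infty\le1/2$, then both $B$ and $\Delta^2$ are at most $36\langle p,v^2\rangle$.*

*Proof.* For any distribution $p$ on $A$ points, $\Pr_{a\sim p}[\log(1/p(a))>s]\le Ae^{-s}$. Integrating gives $\mathrm{Var}_p(\log p)\le(2+\log A)^2\le V$. Hence, for every $\theta$ and every $\rho>0$, with $p\propto e^{\rho\theta}$,
$$f_\theta''(\rho)=\frac{\mathrm{Var}_p(\log p)-2V}{\rho^2}\le-\frac V{\rho^2}.$$
So $f_\theta-V\log$ is concave, and the maximizer is unique.

(1) Let $w=\min\{1,|\log(\rho/\rho')|\}$. Since $\rho\le1/Y'$, optimality of $\rho'$ gives $f'_{\theta'}(\rho')(\rho-\rho')\le0$. Concavity of $f_{\theta'}-V\log$ then yields
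$$f_{\theta'}(\rho')-f_{\theta'}(\rho)\ge V\Big(\frac\rho{\rho'}-1-\log\frac\rho{\rho'}\Big)\ge\frac{Vw^2}3 .$$
Let $\tilde p\propto e^{\rho\theta'}$. Then $f_{\theta'}(\rho)-f_\theta(\rho)-\rho\langle p,\theta'-\theta\rangle=\mathrm{KL}(p\|\tilde p)$. Therefore $B\ge H(p,\tilde p)^2+Vw^2/3$.

Move from $\tilde p$ to $p'$ by varying $\log\rho$. The Hellinger speed is at most $\sqrt V/2$. Since also $H\le\sqrt2\le\sqrt V/2$, we get $H(\tilde p,p')\le w\sqrt V/2$. As $V\ge16$,
$$\Delta^2\le2H(p,\tilde p)^2+(V/2+2)\,w^2\le2B .$$

(2) Let $\beta=\langle\rho'p'-\rho p,\theta'-\theta\rangle$. This is the sum of $B$ and the same quantity with the two points exchanged. By (1), $\beta\ge B$ and $\beta\ge\Delta^2$.

Both $\rho Y$ and $\rho'Y$ lie in $(0,1]$, so they differ by at most $w$. Write $H=H(p,p')$ and $\|v\|_p^2=\langle p,v^2\rangle$. Using $p'-p=2\sqrt p\,(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$, we get
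$$\beta=(\rho'-\rho)Y\langle p,v\rangle+\rho'Y\langle p'-p,v\rangle\le(w+2H)\|v\|_p+\frac{H^2}2\le3\sqrt\beta\,\|v\|_p+\frac\beta2 .$$
Hence $\beta\le36\|v\|_p^2$. ∎

*Proof of Proposition 3.1.* Put $\tilde o^s=\mathrm{out}(\theta^s,Y^s)$, $\Psi^s=\Psi(\theta^s,Y^s)$ and $v^s=\langle p^s,(g^s/Y^s)^2\rangle$. For $s\le0$, take $Y^s=Y^0$ and $v^s=0$.

Apply Lemma A.1(1) at $(\vartheta^s,Y^s)$ against each $(\theta^{s-h},Y^{s-h})$, and average with weights $\kappa_h$. The linear terms cancel, leaving
$$\Psi(\vartheta^s,Y^s)+\frac12\sum_h\kappa_h\,\Delta(o^s,\tilde o^{s-h})^2\le\sum_h\kappa_h\Psi^{s-h}.$$
Lemma A.1(2) gives $\Psi^s\le\Psi(\vartheta^s,Y^s)+\rho^s\langle p^s,g^s\rangle+36v^s$ and $\Delta(o^s,\tilde o^s)^2\le36v^s$. By the triangle inequality,
$$\tfrac12\Delta(o^s,\tilde o^{s-h})^2\ge\tfrac14\Delta(o^s,o^{s-h})^2-18v^{s-h}.$$
Sum over $s$ and use $\kappa_h\ge1/(2h)$:
$$\sum_{s=1}^t\Big(\Psi^s-\sum_h\kappa_h\Psi^{s-h}\Big)+\frac{\mathcal E_t(o)}8\le\sum_{s=1}^t\rho^s\langle p^s,g^s\rangle+54\sum_{s=1}^tv^s.\tag{6}$$

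The first sum in (6) telescopes to $\sum_h\kappa_h\sum_{s=t-h+1}^t(\Psi^s-\Psi^0)$. In the same way,
$$\sum_{s=1}^tg^s=\sum_h\kappa_h\sum_{s=t-h+1}^t\theta^s .$$
Both are combinations with the same nonnegative weights, whose total is $\sum_hh\kappa_h\le L$.

It remains to bound $\Psi^s$ from below. Taking $\rho=1/Y^s$ gives $\Psi^s\ge\theta^s[a]/Y^s-\log d$. By induction $\|\theta^s\|_\infty\le N$, so taking $\rho=1/N$ gives $\Psi^s\ge-2V\log N-1$. Also $\Psi^0\le2V\log d$ and $Y^s\le Y^t$. Hence
$$\Psi^s-\Psi^0\ge[\theta^s[a]]^+/Y^t-R/L\qquad\text{for every }a.$$
Substituting into (6) proves the claim. ∎

*Proof of Lemma 3.2.* We prove the first inequality for any sequence $f$ in a Hilbert space. Let $M_h(s)$ be the mean of $f$ over the steps in $(s-h,s]$, and put $J_h(s)=M_h(s)-M_h(s-h)$. Then $M_1(s)=f^s$ and $M_h(s)-M_{2h}(s)=J_h(s)/2$. Therefore
$$f^s-f^{s-h}=J_h(s)+\frac12\sum_{h'\in\mathcal H,\ h'<h}\big(J_{h'}(s)-J_{h'}(s-h)\big).$$

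By convexity, $\|J_{h'}(s)\|^2\le\frac1{h'}\sum_{s'\in(s-h',s]}\|f^{s'}-f^{s'-h'}\|^2$. These windows are disjoint as $s$ ranges over the multiples of $h\ge h'$. The Minkowski and Cauchy–Schwarz inequalities give
$$\sum_{0<s\le t,\ h\mid s}\|f^s-f^{s-h}\|^2\le L\,\mathcal E_t(f).$$
Each $[s_b,t_b]$ splits into aligned dyadic intervals, at most two of each length. Applying Minkowski's inequality over the $L$ lengths gives $\sum_b\|f^{t_b}-f^{s_b}\|^2\le2L^3\mathcal E_t(f)$. Part 1 is the case $f=\sqrt p$.

For part 2, apply this bound to the scalar sequence $f^s=\sqrt{p^s(\xi)}$ and a single interval $[0,s]$. It gives $\max_sp^s(\xi)\le2p^0(\xi)+4L^3\mathcal E_t(f)$. Now sum over $\xi$. ∎

### A.2 Proof of Theorem 3.4

We first assume that all forecasts have the accuracy required in line 2 of Algorithm 1.

We have $r^t\le2$ and $\|\nu^t\|_1\le2$. Hence $\|\chi^t\|_\infty\le3$, and (2) gives $\|e^t\|_\infty\le5$. The parameters satisfy
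$$\gamma\le\eta/2,\qquad\eta\le\frac1{30\Gamma},\qquad\gamma^2\Gamma^2N\le1 .$$
So the query probability is at most $1$. Also $|Z_a^t|\le1/6$, and the first term inside the parentheses in line 4 is at most $7\gamma\Gamma\le7/60$ in absolute value. Thus $\|g_k^t\|_\infty\le Y_k^t/2$, as the learners require.

**Part 1: forecast errors.** Fix an agent and a sequence $\sigma$, and drop $\sigma$ from the notation. Consider the potential
$$\Phi=\sum_\xi Q(\xi)\,(\hat u(\xi)-u(\xi))^2 .$$
The weights $Q$ only increase. The initial value of $\Phi$ and its increases due to changes in $Q$ total at most $4\|Q\|_1$, where $Q$ is the current weight.

At a queried step with $c>0$, we have $(P^t_{-i}-P^{t^-}_{-i})^2\le4\max\{P^t_{-i},P^{t^-}_{-i}\}\big(\sqrt{P^t_{-i}}-\sqrt{P^{t^-}_{-i}}\big)^2$ pointwise. Hence $\sum_\xi\nu(\xi)^2/Q(\xi)\le4/c$. Moreover, $\langle u-\hat u,\nu\rangle$ is within $1/N$ of $e$. Clipping cannot increase $\Phi$, so the model update changes $\Phi$ by at most
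$$-\frac{ce}2\langle u-\hat u,\nu\rangle+\frac{ce^2}4\le-\frac{ce^2}4+\frac{5c}{2N}.$$
Since $\Phi\ge0$, summing over queried steps gives
$$\sum_{s=1}^tI^sc^s[\sigma]\,e^s[\sigma]^2\le26\,\max_{s\le t}c^s[\sigma]\,\sum_\xi\max_{s\le t}P^s_{-i}(\xi).\tag{7}$$

**Part 2: all energies stay below $E$.** For a fixed agent, put $U^s=\sum_k\sum_ap_k^s(a)(Z_a^s)^2$. Sum Proposition 3.1 over its learners. By (5) and $\rho_ky_k\le1$, the first-order terms at step $s$ total at most $U^s$. Also $(g_k^s[a]/Y_k^s)^2\le98\gamma^2\Gamma^2+3(Z_a^s)^2$. Therefore
$$\sum_k\Big(\frac1{Y_k^t}\Big[\max_a\sum_{s=1}^tg_k^s[a]\Big]^++\frac{\mathcal E_t(o_k)}8\Big)\le K(R+5292)+163\sum_{s=1}^tU^s.\tag{8}$$

Suppose that every agent has energy at most $E$ at time $t$. By Cauchy–Schwarz, $U^s\le I^s\eta^2\Gamma\sum_\sigma c^s[\sigma]e^s[\sigma]^2$. Condition (b) and subadditivity give $\mathcal E_t(P_{-i})\le nC$. So (7), condition (a) and Lemma 3.2(2) yield
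$$\sum_{s=1}^tU^s\le26\,\eta^2\Gamma\,C\,(2+4L^3nC)\le1.\tag{9}$$

The outputs at step $t+1$ do not depend on $g^{t+1}$. We may therefore apply (8) at time $t+1$ with $g^{t+1}$ and $U^{t+1}$ replaced by zero. It shows that every agent has energy at most $E$ at time $t+1$. By induction this holds up to time $N$. Then (8) and (9) at time $N$ give
$$\sum_{t=1}^Ng_k^t[a]\le Y_k^NE/8.\tag{10}$$

**Part 3: the true regret.** Let $\mathbb E_t$ denote expectation over the coin of step $t$, given everything before it. Then $\mathbb E_tZ_a^t=\gamma r^t\langle z_a^t,e^t\rangle$, and so
$$\gamma\,y_k^t\langle z_a^t,\ell^t\rangle=g_k^t[a]+y_k^t\big(\mathbb E_tZ_a^t-Z_a^t-(Z_a^t)^2\big).\tag{11}$$

Fix a learner $k$, an action $a$ and a power of two $\bar Y\in[1/d,1]$. There are at most $nd^6$ such triples. Put $X^t=\mathbf 1[Y_k^t\le\bar Y]\,y_k^tZ_a^t/\bar Y$. Since $|X^t|\le1/2$, we have $e^{-X^t-(X^t)^2}\le1-X^t$. Hence
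$$\exp\sum_{s\le t}\big(\mathbb E_sX^s-X^s-(X^s)^2\big)$$
is a supermartingale. With probability at least $1-\delta/3$, its exponent at time $N$ is at most $\log(3nd^6/\delta)\le7\Lambda$ for all triples.

Choose $\bar Y\in[Y_k^N,2Y_k^N)$. Then $\bar Y(X^t)^2\le y_k^t(Z_a^t)^2$, so the last term of (11) sums to at most $14\Lambda Y_k^N$. With (10), we get $\gamma\,\mathrm{Reg}\le E+14\Lambda$. By condition (c), the gap is at most $C(E+14\Lambda)/W=\varepsilon$.

**Part 4: the number of queries.** Split the steps into blocks, each ending with a query. Let block $b$ have $N_b$ steps, and let $r_b$ be its largest value of $r^t$. By condition (b) and Lemma 3.2(1),
$$\sum_br_b^2\le4L^3nC+2/N\le6L^3nC .$$

Call a completed block *light* if the query probabilities of its steps sum to at most $1/2$. Given the past, the next block is light with probability at most $1/2$, by a union bound over its steps. Fix an integer $T\ge8\log(3/\delta)$. By Azuma's inequality, with probability at least $1-\delta/3$, at most $3T/4$ of the first $T$ blocks are light.

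A completed block that is not light has $2\gamma N_br_b/\eta>1$. On the event above, if $T$ blocks are completed, then Hölder's inequality gives
$$\frac T4\le\sum_b\Big(\frac{2\gamma N_br_b}\eta\Big)^{2/3}\le\Big(\frac{2W}\eta\Big)^{2/3}(6L^3nC)^{1/3}=O\Big(C^{5/3}\Gamma^{1/3}L^2(E+\Lambda)^{2/3}\Big(\frac n\varepsilon\Big)^{2/3}\Big).$$
Take the smallest admissible $T$ that violates this inequality. Since $\Gamma\le C$ and $\log(3/\delta)=O(\Lambda)$, the query bound follows.

**Part 5: implementation.** Hellinger distances are computed by the recursion (14) below, by averaging over types, and by multiplying affinities over players.

The models are never tabulated. To evaluate $\hat u_\sigma(\xi)$, we replay the past updates at the single point $\xi$. This needs only the stored profiles and scalars.

To compute a forecast, we estimate the means of $\hat u_\sigma$ under $P_{-i}^t$ and $P_{-i}^{t^-}$ by sampling. Since $r^t\ge1/N$, accuracy $1/(2N^2)$ suffices. With $O(N^4\log(ndN/\delta))$ fresh samples each, all estimates are this accurate with probability at least $1-\delta/3$. On that event, the run agrees with a run in which inaccurate estimates are replaced by exact values, and Parts 1–4 apply to the latter. ∎

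### A.3 Proof of Proposition 4.2

**(a)** All entries of the vectors $z_a$ lie in $[-1,1]$. Hence $c[\sigma]\le m$, and the sum over $\sigma$ is at most $m^2$.

**(b)** Fix a type and two steps. Let $\Delta_*^2$ be the sum, over all learners of the type, of the squared distances between their two outputs.

Suppose that $\Delta_*\le c_1/m^3$, for a small absolute constant $c_1$. Then each $\rho$ changes by a factor of at most $e^{\Delta_*}$. So each probability played by an agent changes by a factor of at most $e^{2\Delta_*}$, and each entry of $\lambda$ or $q_\sigma$ by a factor of at most $e^{2m\Delta_*}$. By Theorem 4.1, the entries of $x$, which are positive, change by a factor $e^{O(m^3\Delta_*)}$.

The probability of a pure strategy is a product of at most $m$ ratios $x[ja]/x[\sigma_j]$. By (3), the two laws of the type's pure strategy are therefore at squared Hellinger distance $O(m^8\Delta_*^2)$. The same bound is trivial when $\Delta_*>c_1/m^3$, since $H^2\le2$.

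A type has at most $m^2+1$ agents, so its energy is $O(m^{10}E)$. The prior is fixed, so the energy of $P_i$ is the $\omega_i$-average of the energies of its types.

**(c)** Since $x$ is a fixed point, the mixer has $z_\sigma=\phi_{\sigma\to q_\sigma}(x)-x$. By (1), for $\sigma=ja$ and $\pi\in\Pi_j$,
$$\phi_{\sigma\to\pi}(x)-x=z_\sigma+\sum_{j'a'\in\pi}x[\sigma]\big(q_\sigma\langle j'a'\rangle-q_\sigma\langle j'\rangle\big).$$
Each summand is the vector $z_{a'}$ of the agent $(\sigma,j')$. All scales equal $1$. Hence a trigger of type $\tau$ gains at most $\omega_i(\tau)(m+1)\mathrm{Reg}/N$. Summing over triggers and types bounds the gap by $m(m+1)\mathrm{Reg}/N$. ∎

### A.4 Proof of Proposition 5.1

Fix a type, and assume that all its agents have energy at most $E$ at time $t$.

**Domination.** Put $M=2D+4L^3E$. At each information set $j$, let $\hat b_j(a)=\sum_k\max_{s\le t}p_k^s(a)$, where $k$ ranges over the learners at $j$. Lemma 3.2(2) gives $\sum_a\hat b_j(a)\le M$. Normalize $\hat b_j$ to a behavior strategy $\bar b_j$, with sequence form $\bar x$. By (4), for all $s\le t$,
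$$p_k^s\le M\bar b_j,\qquad b_j^s\le M\bar b_j,\qquad x^s\le M^D\bar x.\tag{12}$$

**Counting.** Let $S_j=\max_{\pi\in\Pi_j}|\pi|$. The *depth* of $j$ is the number of earlier moves of its owner, so it lies in $\{0,\dots,D-1\}$. The values $S_j$ at the roots sum to at most $S$. Their sum over the children of a sequence $j'a$ is at most $S_{j'}$.

Let $\tilde x\ge0$ satisfy $\tilde x[\varnothing]=1$ and $\sum_a\tilde x[ja]\le\tilde x[\sigma_j]$ for all $j$. By induction on the depth $l$,
$$\sum_{j\text{ of depth }l}\tilde x[\sigma_j]\,S_j\le S,\qquad\sum_{j\text{ of depth }l,\ \sigma_j\succeq j'a}\tilde x[\sigma_j]\,S_j\le\tilde x[j'a]\,S_{j'}.\tag{13}$$

**(a)** The agent at $j$ is exposed only to sequences $\sigma\succeq ja$, for $a\in\mathcal A_j$. For these, (12) gives
$$c^s[\sigma]\le\sum_k\big(p_k^s(a)+b_j^s(a)\big)\,x^s\langle ja\rangle[\sigma]\le2DM^D\,\bar x\langle j\rangle[\sigma].$$
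The right side sums to at most $2DM^DS$.

**(b)** Compare two steps up to time $t$, with strategies $(b,x)$ and $(b',x')$. Define
$$H_j=H(b_j,b_j'),\qquad\zeta_{ja}=\log\frac{b_j(a)}{b_j'(a)},\qquad\tilde x=\sqrt{xx'} .$$
By Cauchy–Schwarz, $\tilde x$ satisfies the hypothesis of (13). Let $\Delta_j^2$ be the sum of the squared distances between the two outputs of the learners at $j$.

Let $F_j$ be the Hellinger affinity $1-H^2/2$ of the two induced laws on $\Pi_j$. Then
$$F_j=\sum_a\sqrt{b_j(a)\,b_j'(a)}\prod_{j':\,\sigma_{j'}=ja}F_{j'},\tag{14}$$
and the affinity for the whole type is the product of $F_j$ over the roots. Apply $1-\prod F_{j'}\le\sum(1-F_{j'})$ recursively. It shows that the two laws of the type's pure strategy are at squared Hellinger distance at most $\sum_j\tilde x[\sigma_j]H_j^2$.

To bound $H_j$, change the ingredients of (4) one family at a time.

- Changing the $p_k$ moves $b_j$ by at most $\Delta_j$, by joint convexity.
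- Changing the $\rho_k$ moves the mixture weights by at most $\min\{\sqrt2,\frac12\max_k|\log(\rho_k/\rho_k')|\}\le\Delta_j$, by (3).
- Changing the selectors moves the mixture weights by at most $\frac12\sum_{\varnothing\ne\sigma\preceq\sigma_j}|\zeta_\sigma|$, again by (3).

Moving the weights moves $b_j$ by no more. Therefore
$$H_j^2\le8\Delta_j^2+\frac D2\sum_{\varnothing\ne\sigma\preceq\sigma_j}\zeta_\sigma^2.\tag{15}$$
In the other direction, $\big(\sqrt{b_j(a)}-\sqrt{b'_j(a)}\big)^2=4\sqrt{b_j(a)b'_j(a)}\,\sinh^2(\zeta_{ja}/4)$. This gives
$$\sum_a\tilde x[ja]\,\zeta_{ja}^2\le4\,\tilde x[\sigma_j]\,H_j^2.\tag{16}$$

Let $B_l=\sum_{j\text{ of depth }l}\tilde x[\sigma_j]S_jH_j^2$. Combining (15), the second part of (13), and (16), we obtain
$$B_l\le8\sum_{j\text{ of depth }l}\tilde x[\sigma_j]\,S_j\,\Delta_j^2+2D\sum_{l'<l}B_{l'} .$$
Solve this recursion, and use $S_j\ge1$ and $\tilde x\le M^D\bar x$:
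$$\sum_j\tilde x[\sigma_j]H_j^2\le\sum_lB_l\le8(1+2D)^DM^D\sum_j\bar x[\sigma_j]\,S_j\,\Delta_j^2 .$$

The coefficients on the right do not depend on the two steps. We may therefore sum over the pairs of steps in the definition of energy. By (13), the type has energy at most $8(1+2D)^DM^D\,DSE$. Averaging over types proves (b).

**(c)** By (1), for $\pi\in\Pi_j$,
$$\phi_{j\to\pi}(x)-x=\sum_{j'a\in\pi}x[\sigma_j]\big(x\langle j'a\rangle-x\langle j'\rangle\big).$$
The vector in parentheses is $z_a$ for the agent at $j'$, and $x[\sigma_j]$ is one of that agent's selectors. The corresponding scale is at most $1/d+M^D\bar x[\sigma_j]$. So the coarse trigger at $j$ gains at most
$$\omega_i(\tau)\,S_j\,\big(1/d+M^D\bar x[\sigma_j]\big)\,\mathrm{Reg}/N .$$
Sum over the at most $d$ information sets of the type, using (13), and then over types. The gap is at most $S(1+DM^D)\,\mathrm{Reg}/N$. ∎

### A.5 Proofs from Section 6

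*Proof of Lemma 6.1.* Let $F_r(s)$ be the probability that an $r\times r$ standard Gaussian matrix has least singular value at most $s$. Edelman's exact density [Ede88] gives
$$\lim_{s\to0}\frac{F_r(s)}s=\mathbb E\,\|N(0,I_r)\|_2\in\Big[\frac{\sqrt r}2,\ \sqrt r\Big].$$

Fix the algorithm's random seed. Let it additionally learn $\mathbf Gy$. Whenever it learns a product $\mathbf Gv$, let it also learn $\mathbf G^\top(\mathbf Gv)$. Let $\mathcal V$ and $\mathcal U$ be the spans of the vectors multiplied by $\mathbf G$ and by $\mathbf G^\top$, respectively. Then $\mathbf G\mathcal V\subseteq\mathcal U$, and $r=k-\dim\mathcal U\ge k-(2T+1)\ge k/2$.

Orthogonal components of a standard Gaussian are independent. By induction on the queries, given the transcript, the block $\mathbf G'$ of $\mathbf G$ from $\mathcal V^\perp$ to $\mathcal U^\perp$ is still standard Gaussian.

The space $\mathcal N=\{v:\mathbf Gv\perp\mathcal U\}$ is determined by the transcript. Almost surely $\mathbf G$ is invertible, so $\dim\mathcal N=r$. For $v\in\mathcal N$ we have $\mathbf Gv=\mathbf G'v_\perp$, where $v_\perp$ is the projection of $v$ on $\mathcal V^\perp$. This projection is injective on $\mathcal N$ and does not increase norms. Hence $\sigma_{\min}(\mathbf G)$ is at most the least singular value of $\mathbf G'$ restricted to a known $r$-dimensional subspace. Therefore
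$$\Pr[\sigma_{\min}(\mathbf G)\le s\mid\text{transcript}]\ge\min_{k/2\le r\le k}F_r(s).$$

Let $\mathcal S$ be the event that $\|\mathbf Gy-\mathbf e_1\|_2\le\alpha$ and $\|y\|_2\le B$. It is determined by the transcript. Let $w$ be the left singular vector for $\sigma_{\min}(\mathbf G)$, with a random sign. By orthogonal invariance, $w$ is uniform on the sphere and independent of $\sigma_{\min}(\mathbf G)$. In particular, $\Pr[|w_1|\le\alpha']\le\alpha'\sqrt k$ for every $\alpha'>0$.

On $\mathcal S\cap\{\sigma_{\min}(\mathbf G)\le s\}$ we have $|w_1|\le\alpha+|w^\top\mathbf Gy|\le\alpha+sB$. Thus
$$\Pr[\mathcal S]\,\min_{k/2\le r\le k}F_r(s)\le F_k(s)\,(\alpha+sB)\sqrt k .$$
Letting $s\to0$ gives $\Pr[\mathcal S]\le2\sqrt2\,\alpha\sqrt k$. Finally, let $B\to\infty$. ∎

*Proof of Theorem 1.3(1).* Let $k=4T+4$. The players' types are independent vectors $\varphi,\varphi'\in\{\pm1\}^k$. Each is uniform over a sample space of size $k^{O(1)}$ whose coordinates are uniform and four-wise independent. The second and fourth moments then give
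$$\mathbb E\,|\langle\varphi,v\rangle|\ge\|v\|_2/\sqrt3\qquad\text{for all }v.\tag{17}$$

The players simultaneously choose $a,a'\in\{\pm1\}$. Player 2 pays player 1 the amount
$$\kappa\,a\,\big\langle\varphi,\ a'\,\mathbf G\varphi'-\beta\,\mathbf e_1\big\rangle,\qquad\beta=\frac1{50},\qquad\kappa=\frac{c_2}{k\sqrt{\log k}},$$
where $c_2$ is a small absolute constant. For a strategy profile, put $\hat x=\mathbb E[a\varphi]$ and $\hat y=\mathbb E[a'\varphi']$. The expected payoff is $\kappa\langle\hat x,\mathbf G\hat y-\beta\mathbf e_1\rangle$. The answer to a query can be computed from $\mathbf G\hat y$ and $\mathbf G^\top\hat x$. By (17), the convex set of achievable vectors $\hat x$, and likewise $\hat y$, contains the Euclidean ball of radius $1/\sqrt3$.

Each $\langle\varphi,\mathbf G\varphi'\rangle$ is Gaussian with variance $k^2$. Also, $1/\|\mathbf G^{-1}\mathbf e_1\|_2$ is the distance from the first row of $\mathbf G$ to the span of the others, so it is distributed as $|N(0,1)|$. Hence, with probability at least $0.9$, all payoffs lie in $[-1,1]$ and the vector $\hat y=\beta\mathbf G^{-1}\mathbf e_1$ is achievable. On this event the game has value $0$.

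In a zero-sum game, if neither player gains more than $\varepsilon$ from a fixed deviation, then the marginal strategy of player 2 guarantees the value up to $2\varepsilon$. The output therefore yields a vector $\hat y$ with $\kappa\|\mathbf G\hat y-\beta\mathbf e_1\|_2/\sqrt3\le2\varepsilon$, with probability at least $0.9\cdot\frac23=0.6$. Lemma 6.1, applied to $y=\hat y/\beta$, gives
$$0.6\le\frac{6\sqrt3\,\varepsilon\sqrt k}{\kappa\beta}.$$
Thus $\varepsilon=\Omega(k^{-3/2}/\sqrt{\log k})$. ∎

*Proof of Theorem 1.3(2).* Let $J=T+1$ and $A=J^7$. There are signals $0,\dots,J$. The even signals belong to player 1 and the odd signals to player 2. Signal $0$ has a single action $a_0^*$. Each other signal $k$ has $A$ actions, one of which, $a_k^*$, is chosen uniformly and independently.

Chance picks a link $k\in\{1,\dots,J\}$ uniformly. It shows the signals $k-1$ and $k$ to their owners, who then choose actions $a_{k-1}$ and $a_k$. The owner of $k-1$ receives $0$. The owner of $k$ receives
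$$\mathbf M_k[a_k,a_{k-1}]=\tfrac12\,\mathbf 1[a_k=a_k^*,\ a_{k-1}=a_{k-1}^*]+\mathbf N_k[a_k,a_{k-1}],$$
where the entries of the matrices $\mathbf N_k$ are independent centered Gaussians of standard deviation $J^{-2}$. With probability $1-o(1)$, all these entries are at most $1/(24J)$ in absolute value.

*An equilibrium reveals $a_J^*$.* Assume this bound on the noise, and let $\varepsilon\le1/(24J)$. Let $p_k$ be the probability that the equilibrium recommends $a_k^*$ at signal $k$, so $p_0=1$. Consider, for each player, the deviation that plays $a_k^*$ at all of its signals. Adding the two gains gives
$$2\varepsilon\ge\frac1J\sum_{k=1}^J\Big(\frac{p_{k-1}-p_k}2-\frac1{12J}\Big)=\frac{1-p_J}{2J}-\frac1{12J}.$$
So $p_J\ge2/3$, and the output identifies $a_J^*$.

*$T$ queries do not reveal $a_J^*$.* A query multiplies each $\mathbf M_k$ by one vector. For each link, we may replace this vector by its normalized component $v$ orthogonal to the earlier ones, and skip it if that component is zero. Given $a^*$ and the past, the answer is then Gaussian with mean $\frac12v[a_{k-1}^*]\,\mathbf e_{a_k^*}$ and covariance $J^{-4}I$.

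Compare this with an ideal experiment in which that mean is replaced by zero for link $k$ in every query $t<k$. In the ideal experiment, the first $t$ answers depend only on $a_0^*,\dots,a_t^*$. This has two consequences.

- The algorithm identifies $a_J^*$ with probability at most $1/A$.
- For $t<k$, the vector $v$ used for link $k$ in query $t$ is independent of $a_{k-1}^*$, so $\mathbb E\,v[a_{k-1}^*]^2\le1/A$.

By the chain rule, the KL divergence of the ideal experiment from the real one is at most $J^2\cdot J^4/(8A)=1/(8J)$. By Pinsker's inequality, the real algorithm identifies $a_J^*$ with probability $o(1)$. For large $T$, it therefore cannot guarantee accuracy $1/(24J)$. ∎
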